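# UNBIASED CONSTRAINED MONTE CARLO: EXISTENCE, EFFICIENCY, AND COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Constrained Monte Carlo reweights an iid sample so that the mean of a control vector lies in a known set. We ask whether probability weights can obey the constraint in every run and also be exactly unbiased for every integrand. The sample size may be random, and only the constraint and a set containing the values of the control (its range) are known. For closed convex constraints, this is possible precisely when the constraint reduces to equalities on the convex hull of the range. Suppose then that the control has known mean and finite nonsingular covariance. We give an unbiased scheme that returns the nonparametric maximum likelihood estimator with probability tending to one. If the known range is bounded, another scheme attains the control variates variance at no first-order cost. If it is unbounded, every such scheme has infinite expected sample size. When the control is bounded but no bound is known, the best order for the probability of needing more than $m$ samples is $m^{-1/2}$, and for a scalar control we find the best constant.

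## 1 INTRODUCTION

This paper studies the bias of constrained Monte Carlo. The task is to compute $\alpha=EX$ from independent and identically distributed (iid) copies of $(X,Y)$, where the control $Y$ is known to satisfy $EY\in B$. Szechtman and Glynn (2001) use the nonparametric maximum likelihood estimator $\mu_n$. Its weights $p_i^*$ maximize $\prod_{i\le n}p_i$ over probability vectors with $\sum p_iY_i\in B$. For a scalar equality constraint, they show that this is asymptotically the method of control variates.

The empirical distribution is unbiased but may violate the constraint, whereas $\mu_n$ obeys the constraint but is in general biased. Can one have both properties? Unbiased outputs can be averaged over many runs without leaving a systematic error. Probability weights that obey the constraint preserve every inequality that follows from it.

The sample size must in general be random, since the convex hull of $n$ observations can miss $B$. We therefore allow a stopping time $T$. The simulator is a black box: we know only $B$ and a set $S$ in which $Y$ takes its values. There are three cases.

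1. If a closed convex $B$ does not reduce to equalities on the convex hull of $S$, no unbiased scheme exists. If it does, one exists under first moments alone (Theorem 1).
2. If $EY$ is known and $S$ is bounded, unbiasedness is asymptotically free. One can have $ET\le n+o(n)$, together with the control variates variance when $EX^2<\infty$ and $Y$ has nonsingular covariance (Theorem 3).
3. If $EY$ is known and $S$ is unbounded, then $ET=\infty$ under every law with finite nonsingular covariance (Theorem 4). Under those same laws, one can still stop at $n$ and return $\mu_n$ with probability tending to one (Theorem 2). Under the bounded ones, the best order of $P(T>m)$ is $m^{-1/2}$. Theorem 5 gives the best constant for scalar $Y$.

We have not found this question in the literature, although several methods meet some of its requirements. Sample splitting makes control variates unbiased (Avramidis and Wilson 1993), and randomized multilevel methods debias smooth functions of means (Blanchet and Glynn 2015), but both use signed combinations. The unbiased interpolatory rules of Ermakov and Zolotukhin (1960) have signed weights and require a different sampling law. Hayakawa (2021) builds positive, exact cubature rules from iid samples without imposing unbiasedness. A *given* law is a mixture of finitely supported laws with the same mean (Winkler 1988; Pinelis 2009). Our problem is to sample such a mixture without knowing the law.

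The closest results concern Bernoulli factories (Keane and O'Brien 1994) and nonnegative unbiased estimators (Jacob and Thiery 2015). In particular, Niazadeh, Paes Leme, and Schneider (2021) obtain an affine criterion for turning independent coins into a random vertex of a polytope with the same mean. The negative half of Theorem 1 is an argument of this known type. The positive half has to reproduce an entire unknown, possibly unbounded, law. That half and Theorems 2–5 are, to our knowledge, new.

Section 2 treats existence, Section 3 efficiency, and Section 4 cost. Section 5 gives an example.

## 2 UNBIASED CONSTRAINED SCHEMES

Let $S\subseteq\mathbb R^d$ be a Borel set, and let $B$ be a closed convex set that meets the convex hull $\operatorname{conv}S$. A *scheme* reads iid observations $Y_1,Y_2,\ldots$ and independent uniform variables. At a stopping time $T$ it returns probability weights $p_1,\ldots,p_T$ determined by what it has read. Put $\hat\mu=\sum_{i\le T}p_i\delta_{Y_i}$. The scheme is *valid* for $(S,B)$ if

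$$T<\infty\ \text{ a.s.},\qquad \sum_{i\le T}p_iY_i\in B\ \text{ a.s.},\qquad E\hat\mu=P \tag{1}$$

whenever the law $P$ of $Y$ is carried by $S$ and has a finite mean in $B$.

The weights do not depend on the estimand. If the pairs $(X_i,Y_i)$ are iid and $E|X|<\infty$, conditioning on the $Y_i$'s and the uniforms shows that $\hat\alpha=\sum_{i\le T}p_iX_i$ has mean $\alpha$. The same holds for any integrable function of $(X,Y)$, so Jensen's inequality gives $\operatorname{var}\hat\alpha\le\operatorname{var}X$.

A *weighting* $M$ assigns nonnegative weights to finitely many observations. We write $Mf$ for the weighted sum of $f$, $|M|$ for the total mass, and $My$ for the *moment*, the weighted sum of the $Y_i$'s. We call $M$ *balanced* if $My=0$. Weightings are added and compared observation by observation, and $f\cdot M$ multiplies the $i$th weight by $f(Y_i)$.

Our first tool pairs a weighting that errs in one direction with one that errs in the other. Let $M_1,M_2,\ldots$ be iid weightings with real marks $\xi_j=\xi(M_j)$ of mean zero. Put $s_j=\xi_1+\cdots+\xi_j$ and $s_0=0$, and let $U_1,U_2,\ldots$ be independent uniforms. When $\xi_1\ne0$, choose a partner $J$ by one of two rules.

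*Rejection rule* (if a bound $|\xi|\le K$ is known): $J$ is the first $j\ge2$ with $\xi_1\xi_j<0$ and $KU_j\le|\xi_j|$.

*Crossing rule*: $J$ is the first $j\ge2$ with $\xi_1(s_j-U_1\xi_1)<0$.

The first rule samples the classical two-point decomposition used in Skorokhod embedding. The second adapts the matching behind the extra head schemes of Liggett (2002) and Holroyd and Peres (2005).

**Proposition 1.** Under either rule, $J<\infty$ and $\xi_1\xi_J<0$ a.s. on $\{\xi_1\neq0\}$, and for measurable $H\ge0$,

$$E\big[|\xi_1|\,H(M_1,M_J)\big]=E\big[|\xi_1|\,H(M_J,M_1)\big]. \tag{2}$$

Under the crossing rule, for $k\ge1$,

$$E[\xi_1^+;J>k]=E[\xi_1^-;J>k]=Es_k^+/k. \tag{3}$$

**Proof.** We may assume that $E\xi^+=E\xi^->0$. Under the rejection rule, $J-1$ is geometric with mean $K/E\xi^+$. The left side of (2) equals

$$E\big[|\xi_1\xi_2|\,H(M_1,M_2);\ \xi_1\xi_2<0\big]/E\xi^+,$$

which is unchanged when the arguments of $H$ are exchanged.

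Under the crossing rule, $J<\infty$ because a nondegenerate mean-zero walk oscillates. The crossing step has the sign opposite to $\xi_1$. Given the $M_i$'s, the product of $|\xi_1|$ and the probability of $\{J=j\}$ is the Lebesgue measure of the set of levels separating $\{s_0,s_j\}$ from $\{s_1,\ldots,s_{j-1}\}$. Reversing $M_1,\ldots,M_j$ replaces $s_i$ by $s_j-s_{j-i}$ and preserves this measure. Summing over $j$ gives (2).

Similarly, $E[\xi_1^+;J>k]=E(\min_{1\le j\le k}s_j)^+$. By reversal this equals $E\max_{0\le j\le k}s_j-E\max_{0\le j<k}s_j$. The identity $E\max_{0\le j\le k}s_j=\sum_{j=1}^kEs_j^+/j$ of Kac (1954) now gives (3) for $\xi_1^+$. For $\xi_1^-$, change signs and use $Es_k^-=Es_k^+$. ■

Suppose that $\xi(M)$ is one coordinate of $My$. On $\{\xi_1\ne0\}$, put $\tilde M_j=M_j/|\xi_j|$ for $j=1,J$, and define the *merged* weighting

$$M^*=\frac{\tilde M_1+\tilde M_J}{|\tilde M_1|+|\tilde M_J|}.$$

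It has mass one, and $\xi(M^*)=0$. Since $|M_1|=|\xi_1|\,|\tilde M_1|$ and $M^*$ is symmetric in the pair, two applications of (2) give

$$E\big[|M_1|\,M^*;\ \xi_1\ne0\big]=\tfrac12E\big[|\xi_1|(\tilde M_1+\tilde M_J)\big]=E[M_1;\ \xi_1\ne0]. \tag{4}$$

**Proposition 2.** There is a valid scheme for $(\mathbb R^d,\{0\})$. If $S$ is bounded, there is a valid scheme for $(S,\{0\})$ with $ET<\infty$ under every mean-zero law on $S$.

**Proof.** We balance one coordinate at a time. Scheme $0$ returns $\delta_{Y_1}$. Scheme $i$ takes for $M_1,M_2,\ldots$ the outputs of successive runs of scheme $i-1$, marked by the $i$th coordinate of the moment. It returns $M_1$ if $\xi_1=0$, and $M^*$ otherwise. By induction and (4), its output has expectation $P$, and the first $i$ coordinates of its moment vanish. So scheme $d$ is valid.

The crossing rule is always available. If $S$ is bounded, use the rejection rule instead. The number of calls to scheme $i-1$ is then a stopping time of finite mean, and Wald's identity gives $ET<\infty$ by induction. ■

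**Theorem 1.** Let $C=B\cap\operatorname{conv}S$, with affine hull $\operatorname{aff}C$. A valid scheme for $(S,B)$ exists if and only if

$$C=\operatorname{aff}C\cap\operatorname{conv}S.$$

If this condition fails, no scheme satisfies (1) even for all finitely supported laws on $S$ with mean in the relative interior of $C$.

**Proof.** Suppose that the condition holds, and write $\operatorname{aff}C$ as the zero set of an affine map $L$. The mean of a law on $S$ lies in $\operatorname{conv}S$, so $EY\in B$ implies $EL(Y)=0$. Apply Proposition 2 to $L(Y)$. The resulting weighted mean of the $Y_i$'s lies in $\operatorname{aff}C\cap\operatorname{conv}S\subseteq B$.

Suppose instead that some $c_1\in\operatorname{aff}C\cap\operatorname{conv}S$ is outside $B$. Take $c_0$ in the relative interior of $C$, and finitely supported laws $P_0,P_1$ on $S$ with means $c_0,c_1$. Let $c_t$ be the mean of $P_t=(1-t)P_0+tP_1$. There is $t^*\in(0,1)$ such that $c_{t^*}$ is on the relative boundary of $C$, and $c_t$ is in the relative interior for $t<t^*$. Choose an affine function $h\ge0$ on $C$ with $h(c_{t^*})=0<h(c_0)$.

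If (1) holds for each $P_t$ with $t<t^*$, then $h(\hat\mu y)\ge0$ a.s. under these laws. Since $P_t\ge(1-t^*)P_0$,

$$(1-t^*)^m\,E_{P_0}[h(\hat\mu y);T\le m]\le E_{P_t}h(\hat\mu y)=h(c_t).$$

Letting $t\uparrow t^*$ shows that the expectation on the left vanishes for every $m$. Hence $h(c_0)=E_{P_0}h(\hat\mu y)=0$, a contradiction. ■

The theorem distinguishes between the applications given by Szechtman and Glynn (2001).

**Example 1** In importance sampling for an event $A$ with likelihood ratio $L$, take $Y=(I(A)L,L)$ and $B=\{0\le y_1\le1,\ y_2=1\}$. Here $\operatorname{conv}S=\{0\le y_1\le y_2\}$, so the equality implies the inequalities. A valid scheme exists, and it gives an unbiased estimate of the probability that always lies in $[0,1]$.

**Example 2** For a ruin indicator with a Cramér–Lundberg bound, $S=\{0,1\}$ and $B=[0,c]$ with $0<c<1$. For a nonnegative reward with a Lyapunov bound, $S=[0,\infty)$ and $B=[0,c]$ with $c>0$. Neither pair admits a valid scheme.

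## 3 REMOVING THE BIAS OF NONPARAMETRIC MAXIMUM LIKELIHOOD

From now on $EY$ is known, and we center $Y$ so that $B=\{0\}$. When $EX^2<\infty$ and $\Sigma=EYY^T$ is finite and nonsingular, put

$$\varepsilon=X-\alpha-Y^T\Sigma^{-1}E[XY],\qquad \sigma_c^2=E\varepsilon^2.$$

Thus $\sigma_c^2$ is the optimal control variates variance. We have $E\varepsilon=0$ and $E[Y\varepsilon]=0$, and $\hat\alpha-\alpha=\hat\mu\varepsilon$ for any balanced output.

The schemes of Section 2 put weight on at most $2^d$ points. To obtain an accurate scheme, we subtract a large multiple of $\mu_n$ from the empirical distribution and balance what remains against later observations. The bookkeeping follows the nested approximations used for Bernoulli factories by Nacu and Peres (2005) and Łatuszyński et al. (2011).

Fix $n$, and put $n_k=2^kn$ and $\eta_k=\frac12n^{-1/4}2^{-k/2}$. Divide the observations into consecutive *blocks of level $k$*, each of length $n_k$. For such a block, with empirical distribution $\hat P_k$, define weightings $\bar R_k$, $D_k$ and $R_k=\bar R_k-D_k$ as follows.

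* At level $0$, let $\bar R_0=\hat P_0$ and $D_0=(1-\eta_0)\theta\mu_n$, where $\theta=\min_i1/(np_i^*)$. If no balanced probability vector with positive entries exists, let $D_0=0$.
* At level $k\ge1$, let $\bar R_k=\frac12(R'_{k-1}+R''_{k-1})$, where the primes denote the two halves of the block. Let $D_k$ be a balanced weighting of largest mass subject to $D_k\le\bar R_k-\eta_k\hat P_k$.

The second step is a linear program. We take its solution of least Euclidean norm, which is measurable and respects permutations. By induction,

$$\eta_k\hat P_k\le R_k\le\hat P_k,\qquad R_ky=\bar R_ky=\hat P_ky.$$

The scheme examines the first block of level $k$ for $k=0,1,\ldots$ in turn. On reaching level $k$, it stops with probability $|D_k|/|\bar R_k|$ and returns $D_k/|D_k|$.

**Theorem 2.**

(a) For every $n$, this scheme is valid for $(\mathbb R^d,\{0\})$.

(b) If $\Sigma$ is finite and nonsingular, then $P(T=n,\ \hat\mu=\mu_n)\to1$ as $n\to\infty$. If also $EX^2<\infty$, then $n^{1/2}(\hat\alpha-\alpha)\Rightarrow N(0,\sigma_c^2)$.

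(c) If $Y$ is bounded and $\Sigma$ is nonsingular, then for each sufficiently large $n$ (depending on the law of $Y$), $P(T>m)=O(m^{-1/2})$ as $m\to\infty$.

**Proof.** (a) Call a function of $Y_1,\ldots,Y_{n_k}$ *$k$-invariant* if it is unchanged when the halves of any block of level $1,\ldots,k$ are exchanged. Integrals against $\bar R_k$, $D_k$ and $R_k$ are $k$-invariant. We claim that, for $k$-invariant $\Phi\ge0$,

$$E[\Phi;T\ge n_k]=E\big[\Phi\cdot|\bar R_k|\big]. \tag{5}$$

This is clear for $k=0$. For $k\ge1$, hold the second half of the block fixed and apply (5) at level $k-1$ to $\Phi\cdot|R'_{k-1}|/|\bar R'_{k-1}|$. This gives $E[\Phi;T\ge n_k]=E[\Phi\cdot|R'_{k-1}|]$. Exchanging the halves and averaging proves (5).

Put $\rho_k=ER_k$ and $\rho_{-1}=P$. Taking $\Phi=|R_k|/|\bar R_k|$ and $\Phi=D_kf/|\bar R_k|$ in (5) yields

$$P(T>n_k)=|\rho_k|,\qquad E[\hat\mu;T=n_k]=\rho_{k-1}-\rho_k. \tag{6}$$

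The measures $\rho_k\le P$ decrease and have moment zero. Their limit $\rho$ has moment zero by dominated convergence. By (6), it suffices to show that $\rho=0$.

For $j<k$, $R_k$ is dominated by an average of $2^{k-j}$ independent copies of $R_j$, and the difference has expected mass $|\rho_j|-|\rho_k|$. So for every Borel set $A$,

$$E\big|R_k(A)-\rho(A)\big|\le2(|\rho_j|-|\rho|)+2^{-(k-j)/2}.$$

Hence $F_k=R_k-\eta_k\hat P_k$ satisfies $F_k(A)\to\rho(A)$ in probability.

Suppose that $\rho\ne0$, and let $\mathcal V$ be the linear span of its support. Since $\rho$ has moment zero, the origin is interior, relative to $\mathcal V$, to the convex hull of finitely many support points. Take small neighborhoods of these points in $\mathcal V$. Each has positive $\rho$-measure, and any choice of one point from each has the origin in its convex hull. With probability tending to one, $F_k$ charges all these neighborhoods and therefore dominates a nonzero balanced weighting. This contradicts the maximality of $D_k$.

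(b) We use the following facts from the proof of Theorem 1 of Owen (1990), which hold when $\Sigma$ is finite and nonsingular. With probability tending to one, $\mu_n$ exists and $p_i^*=n^{-1}(1+\lambda^TY_i)^{-1}$. Moreover, $\lambda=O_p(n^{-1/2})$ and $\max_i|\lambda^TY_i|\to0$ in probability.

It follows that $E|D_0|\to1$, which is the first assertion. Also

$$\mu_n\varepsilon=\hat P_0\varepsilon-\lambda^T\mu_n(y\varepsilon),\qquad \mu_n(y\varepsilon)=\hat P_0(y\varepsilon)+o_p(1)\,\hat P_0\|y\varepsilon\|=o_p(1).$$

The central limit theorem for $\hat P_0\varepsilon$ gives the second assertion.

(c) Let $\|Y\|\le K$ and $\Sigma\succeq2\kappa I$ with $\kappa>0$. For $k\ge1$, put $\Delta_k=\eta_{k-1}-\eta_k$. Call a block of level $k$ *good* if $\hat\Sigma=\hat P_k(yy^T)$ and $\bar Y=\hat P_ky$ satisfy

$$\hat\Sigma\succeq\kappa I,\qquad\|\bar Y\|\le\kappa\Delta_k/(2K).$$

On a good block, the weighting

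$$\Big(\tfrac12\Delta_k+\big(1-\eta_k-\tfrac12\Delta_k\big)\bar Y^T\hat\Sigma^{-1}y\Big)\cdot\hat P_k$$

lies between $0$ and $\Delta_k\hat P_k$ and has moment $(1-\eta_k)\bar Y$. Subtracting it from $\bar R_k-\eta_k\hat P_k$ gives a candidate for $D_k$. Hence $|F_k|\le\Delta_k$ on a good block. On every block, $F_k\le\Delta_k\hat P_k+\frac12(F'_{k-1}+F''_{k-1})$. Therefore

$$|F_k|\le\Delta_k+\tfrac12\big(|F'_{k-1}|+|F''_{k-1}|\big)\,I(\text{the block is bad}).$$

Put $\Delta_0=1$, and let $\pi_{jk}$ be the probability that the first blocks of levels $j+1,\ldots,k$ are all bad, with $\pi_{kk}=1$. Iteration and symmetry give

$$E|F_k|\le\sum_{j=0}^k\Delta_j\pi_{jk}. \tag{7}$$

To bound $\pi_{jk}$, let $\zeta_l=n_l^{-1/2}\sum_{i\le n_l}(Y_i,\ Y_iY_i^T-\Sigma)$. If the first block of level $l$ is bad, then $\|\zeta_l\|\ge cn^{1/4}$, where $c>0$ depends only on $\kappa$ and $K$. Write $\zeta_{l+1}=(\zeta_l+\zeta_l'')/\sqrt2$, with $\zeta_l''$ formed from the second block of level $l$. Summing a geometric series gives

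$$\sum_{l=j+1}^k\|\zeta_l\|\le4\Big(\|\zeta_{j+1}\|+\sum_{l=j+1}^{k-1}\|\zeta''_l\|\Big).$$

The $k-j$ terms in parentheses are independent. By Hoeffding's inequality, their exponential moments are bounded by a constant $C$ not depending on $n$ or $l$. Markov's inequality gives $\pi_{jk}\le(Ce^{-cn^{1/4}/4})^{k-j}$, which is at most $2^{-(k-j)}$ for large $n$. Since $\Delta_j\le2^{-j/2}$, (6) and (7) yield

$$P(T>n_k)=\eta_k+E|F_k|\le5\cdot2^{-k/2}.\qquad ■$$

Part (b) asserts convergence in distribution only. When the known range is bounded, a different construction also controls the variance and the expected cost.

Suppose that we can generate balanced weightings $V$ with $EV=P$. Let $r=\lceil n^{3/4}\rceil$, generate independent copies $V_1,\ldots,V_r,V'$, and put $N=V_1+\cdots+V_r$. Draw $n$ further observations, relabeled $Y_1,\ldots,Y_n$, with partial sums $Z_j$ and $Z_0=0$.

Given $N$, choose a stopping time $\tau\le n$ for these observations, and signed weights $\Gamma(z)$ that are linear in $z\in\mathbb R^d$. We require that $N+\Gamma(Z_\tau)\ge0$ and that $\Gamma(Z_\tau)$ have moment $-Z_\tau$. Then

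$$W=\frac1{n+r}\Big(\sum_{i\le\tau}\delta_{Y_i}+(n-\tau)V'+N+\Gamma(Z_\tau)\Big) \tag{8}$$

is a balanced weighting. By Wald's identity, given $N$, the first two terms in parentheses have total expectation $nP$ and the last has expectation zero. Hence $EW=P$.

Now let $\|y\|\le K$ on $S$, with $K>0$, and let $V$ be the output of the finite-mean scheme of Proposition 2. Put $A=N(yy^T)$, with least eigenvalue $\hat\kappa$, and take

$$\tau=n\wedge\min\{j\ge0:K(\|Z_j\|+K)>\hat\kappa\},\qquad\Gamma(z)=-(z^TA^{-1}y)\cdot N.$$

If $\hat\kappa=0$, then $\tau=0$ and we set $\Gamma=0$. We always have $K\|Z_\tau\|\le\hat\kappa$, so both requirements hold. Since $N$ is balanced, $\Gamma(z)$ has total mass zero. Thus $|W|=1$, and the scheme returns $\hat\mu=W$.

**Theorem 3.** For bounded $S$, this scheme is valid for $(S,\{0\})$, and $ET\le n+O(n^{3/4})$ under each mean-zero law on $S$. If $\Sigma$ is nonsingular and $EX^2<\infty$, then

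$$nE\Big(\hat\alpha-\alpha-\frac1n\sum_{i\le n}\varepsilon_i\Big)^2\to0,$$

and in particular $n\operatorname{var}\hat\alpha\to\sigma_c^2$.

**Proof.** Validity was shown above, and each of the $r+1$ copies of $V$ has the same finite expected cost.

Let $\Sigma\succeq2\kappa I$ with $\kappa>0$, and put $G=\{\hat\kappa\ge r\kappa\}$. This event contains $G'=\{\sum_{j\ge2}V_j(yy^T)\succeq r\kappa I\}$, which is independent of $V_1$. Hoeffding's inequality and its maximal form give $1-P(G')=O(e^{-cr})$ and $P(\tau<n)=O(e^{-c\sqrt n})$ for some $c>0$. By (8),

$$(n+r)(\hat\alpha-\alpha)-\sum_{i\le n}\varepsilon_i=-\sum_{\tau<i\le n}\varepsilon_i+(n-\tau)V'\varepsilon+N\varepsilon+\Gamma(Z_\tau)\varepsilon.$$

Since $r=o(n)$, it suffices to show that each term on the right has second moment $o(n)$.

Recall that $E(Vf)^2\le Ef^2$. The second moments of the first three terms are therefore at most $n\sigma_c^2P(\tau<n)$, $n^2\sigma_c^2P(\tau<n)$ and $r\sigma_c^2$.

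The last term is $-Z_\tau^TA^{-1}N(y\varepsilon)$. Given the data used for $N$, the second moment of $\|Z_\tau\|$ is at most $nK^2$. Also $E\|N(y\varepsilon)\|^2\le rK^2\sigma_c^2$, because $E[Y\varepsilon]=0$. So the event $G$ contributes $O(n/r)$. Off $G$, the square of the last term is at most $(N|\varepsilon|)^2\le rN\varepsilon^2$. This contributes at most

$$r^2E[V_1\varepsilon^2;G^c]\le r^2\sigma_c^2\,(1-P(G'))\to0.\qquad ■$$

## 4 THE COST OF AN UNBOUNDED RANGE

If $S$ is unbounded, a law with the wrong mean can be repaired by adding a very small mass very far away. No finite sample can rule this out, a device familiar from Bahadur and Savage (1956) and Asmussen, Glynn, and Thorisson (1992). We show that a valid scheme must therefore run forever with positive probability under such a law. A change of measure converts this into a bound under the true law. For related links between Wald's identities and tails of order $m^{-1/2}$, see Novikov (1996).

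**Theorem 4.** Let $S$ be unbounded, and let $P$ be a mean-zero law on $S$ with finite nonsingular covariance. Every valid scheme for $(S,\{0\})$ has $ET=\infty$ under $P$. If $P$ has bounded support, then also

$$\limsup_{m\to\infty}\sqrt m\,P(T>m)>0,$$

so that $E\sqrt T=\infty$.

**Proof.** Choose $z_j\in S$ with $\|z_j\|\to\infty$ and $z_j/\|z_j\|\to u$. Let $Q$ be any law equivalent to $P$ with mean $-tu$, where $t>0$. We first show that there is a measure $\rho$ with

$$0\le\rho\le Q,\qquad|\rho|=Q(T=\infty),\qquad\rho y=-tu. \tag{9}$$

Since $\Sigma$ is nonsingular, $\operatorname{conv}S$ contains a ball about the origin. So there are finitely supported measures $\omega_j$ on $S$ with moments $t(u-z_j/\|z_j\|)$ and masses tending to zero. Normalizing $Q+t\|z_j\|^{-1}\delta_{z_j}+\omega_j$ gives mean-zero laws $P_j$ on $S$ that converge to $Q$ in total variation. For $0\le f\le1$, validity gives

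$$E_Q[\hat\mu f;T\le m]=\lim_jE_{P_j}[\hat\mu f;T\le m]\le\lim_jP_jf=Qf.$$

Thus $\rho=Q-E_Q[\hat\mu;T<\infty]$ is nonnegative. Because $Q$ is equivalent to $P$, the output is balanced $Q$-a.s. on $\{T<\infty\}$. Fubini's theorem now gives (9).

The map $g\mapsto(Pg,P(gy))$ takes the bounded functions onto $\mathbb R^{d+1}$, again because $\Sigma$ is nonsingular. Choose a bounded $g$ with $Pg=0$ and $P(gy)=-u$. For small $t>0$, define

$$dQ=(1+tg)\,dP,\qquad dQ'=e^{-2\lambda}(1+tg)^{-1}dP,$$

where $e^{2\lambda}=P[(1+tg)^{-1}]$. Then $Q$ has mean $-tu$, and $\lambda\sim t^2Pg^2/2$ as $t\downarrow0$.

Put $q=Q(T=\infty)$, $q'=Q'(T=\infty)$ and $L=\prod_{i\le T}(1+tg(Y_i))$. Under $P$ we have $EL=1-q$ and $E[e^{-2\lambda T}/L]=1-q'$. Since $L+e^{-2\lambda T}/L\ge2e^{-\lambda T}$,

$$q+q'\le2\big(1-Ee^{-\lambda T}\big). \tag{10}$$

Suppose that $ET<\infty$. Then (10) gives $q\le Ct^2$ for small $t$. By (9), the bound $Q\le2P$ and the Cauchy–Schwarz inequality, for every $K>0$,

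$$t\le\rho\|y\|\le Kq+\big(2q\,E[\|Y\|^2;\|Y\|>K]\big)^{1/2}.$$

Divide by $t$ and let $t\downarrow0$. We obtain $1\le2C\,E[\|Y\|^2;\|Y\|>K]$, which is false for large $K$. Hence $ET=\infty$.

Next, let $c=\limsup_m\sqrt m\,P(T>m)$. If $c$ is finite, then as $\lambda\downarrow0$,

$$1-Ee^{-\lambda T}=\int_0^\infty\lambda e^{-\lambda x}P(T>x)\,dx\le(c+o(1))\sqrt{\pi\lambda}.$$

In all cases, therefore, (10) yields

$$c\ge(2\pi Pg^2)^{-1/2}\limsup_{t\downarrow0}\frac{q+q'}t. \tag{11}$$

If $\|Y\|\le K$ a.s., then (9) gives $q\ge t/K$, so $c>0$. A finite value of $E\sqrt T$ would force $c=0$. ■

Theorems 2(c) and 4 identify the exponent $1/2$ in every dimension. For a scalar control, the bound (11) is sharp.

**Theorem 5.** Let $d=1$. Let $P$ be a mean-zero law on $S$ with variance $\sigma^2>0$ and bounded support, and let $[-a,b]$ be the smallest interval containing that support. Then

$$\inf\ \limsup_{m\to\infty}\sqrt m\,P(T>m)=\frac{\sigma}{\sqrt{2\pi}}\Big(\frac{I(\sup S=\infty)}{a}+\frac{I(\inf S=-\infty)}{b}\Big),$$

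where the infimum is over all valid schemes for $(S,\{0\})$. It is approached along a sequence of schemes that does not depend on $P$. If $S$ is unbounded on both sides, the $n$th scheme can be chosen so that $P(T=n,\ \hat\mu=\mu_n)\to1$.

**Proof.** For bounded $S$, the result follows from Proposition 2.

*Lower bound.* Take $g(y)=-y/\sigma^2$ on $[-a,b]$, so that $Pg^2=\sigma^{-2}$. Then $Q$ has mean $-t$ and $Q'$ has mean $t+O(t^2)$. If $\sup S=\infty$, then (9) with $u=1$ gives $q\ge t/a$. If $\inf S=-\infty$, then (9) for $Q'$ with $u=-1$ gives $q'\ge(t+O(t^2))/b$. Inequality (11) holds for any bounded, centered, nonzero $g$, and it gives the lower bound.

*Upper bound when $S$ is unbounded on both sides.* For a block of $n$ observations with mean $\bar Y$, form $D_0$ and $R_0$ as in Section 3. If $\bar Y>0$, obtain $M\le R_0$ by taking weight from the largest observations downward until $My=\bar Y$. If $\bar Y<0$, take it from the smallest upward. If $\bar Y=0$, let $M=0$. Then

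$$\hat P_0=D_0+(R_0-M)+M,$$

and the first two terms are balanced.

For the first block, choose one of the three terms with probability equal to its mass. If it is one of the first two, normalize and return it. Otherwise apply the crossing rule to the weightings $M_1,M_2,\ldots$ of successive blocks, marked by their moments, and return $M^*$. By (4), this scheme is valid for $(\mathbb R,\{0\})$. It stops at $n$ and returns $\mu_n$ with probability at least $E|D_0|\to1$, and

$$P(T>nk)=E\big[|M_1|;J>k\big].$$

Fix $\delta>0$. Let $G$ be the event that, in the first block, the parts of $\eta_0\hat P_0$ on $\{y\ge b/(1+\delta)\}$ and on $\{y\le-a/(1+\delta)\}$ each have moment at least $|\bar Y|$ in absolute value. Hoeffding's inequality gives $P(G^c)=O(e^{-c\sqrt n})$ for some $c>0$. Since $R_0\ge\eta_0\hat P_0$, on $G$ we have

$$|M_1|\le(1+\delta)(\xi_1^+/b+\xi_1^-/a).$$

Off $G$ a crude bound suffices. Let $K=\max(a,b)$, condition on the first block and $U_1$, and suppose that $\xi_1>0$. The martingale $w_j=s_j-U_1\xi_1$ satisfies $w_1\le K$ and $w_J\ge-K$. Optional stopping gives

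$$E[(s_k-s_1)^+;J>k]\le E[w_k;J>k]\le2K.$$

Both $(s_k-s_1)^+$ and $I(J>k)$ increase with the independent variables $\xi_2,\ldots,\xi_k$, so they are positively correlated (Harris 1960). The conditional probability of $\{J>k\}$ is therefore at most $2K/Es_{k-1}^+$. The same bound holds when $\xi_1<0$.

Together with (3), these estimates give

$$P(T>nk)\le(1+\delta)\Big(\frac1a+\frac1b\Big)\frac{Es_k^+}k+\frac{2K\,P(G^c)}{Es_{k-1}^+}.$$

As $k\to\infty$, $Es_k^+\sim\sigma\sqrt{k/(2\pi n)}$. Hence

$$\limsup_m\sqrt m\,P(T>m)\le(1+\delta)\frac\sigma{\sqrt{2\pi}}\Big(\frac1a+\frac1b\Big)+O(ne^{-c\sqrt n}).$$

Let $n\to\infty$ and then $\delta\downarrow0$.

*Upper bound when $S$ is bounded on one side.* By symmetry, assume that $S\subseteq[-\ell,\infty)$ with $\ell>0$. We use (8) to build a balanced weighting of random mass, and then normalize it without bias.

To generate $V$, draw $Y_1$ and $Y_2$. If $Y_1=0$, let $V=\delta_{Y_1}$. If $Y_2<0<Y_1$, count the number $H$ of further draws needed for a first success, where a draw $Y$ succeeds with probability $Y^-/\ell$, and let

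$$V=(H/\ell)\big(|Y_2|\,\delta_{Y_1}+Y_1\delta_{Y_2}\big).$$

Otherwise let $V=0$. Then $V$ is balanced. Since $EH=\ell/EY^-$ and $EY^+=EY^-$, it is unbiased under every mean-zero law on $S$.

Put $h=n^{2/3}$. If $Ny^-<h$, let $\tau=0$ and $N_0=0$. Otherwise obtain $N_0\le N$ by taking weight from the smallest observations upward until $N_0y=-h$, and let

$$\tau=n\wedge\min\{j\ge0:Z_j<\ell-h\}.$$

In both cases set $\Gamma(z)=(z/h)N_0$. Since $Z_\tau\ge-h$, the requirements for (8) hold. So $W$ is balanced and unbiased.

Take iid copies $W_j$ with marks $\xi_j=|W_j|-1$. With probability $1-\xi_1^-$, return $W_1/|W_1|$. Otherwise apply the crossing rule and return $W_J/|W_J|$. By (2),

$$E\hat\mu=E\Big[(1-\xi_1^-+\xi_1^+)\frac{W_1}{|W_1|};\ |W_1|>0\Big]=EW_1,$$

so the scheme is valid. By (3), it uses more than $k$ copies with probability $Es_k^+/k$.

Now work under the bounded law $P$, for which $|V|$ has all moments. The number $C$ of observations used by one copy of $W$ has finite variance, and $EC=n+O(r)$. Take $k=\lfloor m/((1+\delta)EC)\rfloor$. By Chebyshev's inequality, $k$ copies use more than $m$ observations with probability $O(1/m)$. Letting $m\to\infty$ and then $\delta\downarrow0$ gives

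$$\limsup_m\sqrt m\,P(T>m)\le\big(EC\cdot\operatorname{var}|W|/(2\pi)\big)^{1/2}. \tag{12}$$

It remains to estimate the variance. By (8),

$$(n+r)(|W|-1)=(n-\tau)(|V'|-1)+(|N|-r)+Z_\tau|N_0|/h.$$

Fix $\delta>0$, and now let $G$ be the event that the part of $N$ on $\{y\le-a/(1+\delta)\}$ has moment at most $-h$. The absolute value of that moment is a sum of $r$ iid nonnegative variables of positive mean, and $h=o(r)$. So $P(G^c)=O(e^{-cr})$ for some $c>0$. Hoeffding's maximal inequality then gives $P(\tau<n)=O(e^{-cn^{1/3}})$, after reducing $c$.

The first two terms on the right therefore have second moment $o(n)$. The third has second moment at most $n\sigma^2E(|N_0|/h)^2$. On $G$ we have $|N_0|/h\le(1+\delta)/a$, while $E[|N|^2;G^c]\to0$ by the Cauchy–Schwarz inequality. As $\delta$ is arbitrary, $\limsup_nn\operatorname{var}|W|\le\sigma^2/a^2$. Substituting in (12) completes the proof. ■

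We have not determined the best constant for $d\ge2$, or whether the infimum in Theorem 5 is always attained.

## 5 AN EXAMPLE

Let $Y$ be uniform on $[-1,1]$, so that $a=b=1$ and $\sigma^2=1/3$. In Table 1 the law of the observations is the same in every row. Only the information given to the scheme changes. The entries follow from Theorem 1, Proposition 2, and Theorems 4 and 5.

Table 1: Unbiased Schemes for a Uniform Control

| Known range | Known constraint | Expected sample size | Infimum of $\limsup\sqrt m\,P(T>m)$ |
|---|---|---|---|
| $[-1,1]$ | $EY\le1/2$ | no valid scheme | no valid scheme |
| $[-1,1]$ | $EY=0$ | $5$, with the rejection rule | $0$ |
| $[-1,\infty)$ | $EY=0$ | infinite for every valid scheme | $1/\sqrt{6\pi}\approx0.230$ |
| $\mathbb R$ | $EY=0$ | infinite for every valid scheme | $2/\sqrt{6\pi}\approx0.461$ |

The same distinction applies to the Asian option of Szechtman and Glynn (2001). Their control, the time average of a geometric Brownian motion, is positive and unbounded and has finite variance. Theorem 2 makes their estimator exactly unbiased by changing it on an event of vanishing probability. By Theorem 4, any valid scheme that knows only the mean and the positivity of this control has infinite expected cost. By contrast, the payoff of a put on the geometric average has a closed-form mean and is bounded by the strike. With that control, Theorem 3 gives exact unbiasedness and the corresponding control variates variance at expected cost $n+o(n)$.
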